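\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hbar}{\overline{\mathcal{H}}}
\DeclareMathOperator{\dist}{dist}
\renewenvironment{abstract}{\par\noindent\textbf{\abstractname.} \ignorespaces}{\par\medskip}

\title{\textbf{Real-time wave source inversion beyond the low-rank barrier}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A digital twin that identifies an acoustic source must solve a linear inverse problem in real time, for a wave speed that becomes known only at deployment. The neural matrix operator (NEMO) of Pham, O'Leary-Roseberry, Ghattas and Willcox approaches such problems by learning the parameter-to-observable matrix in one reduced basis shared by all media. We determine what a shared basis costs for waves, and we prove that the cost can be avoided. Consider the three-dimensional wave equation with an analytic speed that depends on $p$ parameters, observed through $d$ time samples at fixed receivers. Each parameter-to-observable operator has rank at most $d$. Nevertheless, two uncertain parameters suffice to force every shared basis to have order $d^3$ elements, as many as a resolved grid. In contrast, networks with $\mathcal{O}(\log^{p+4}(d/\epsilon))$ coefficients represent the whole family of operators to uniform accuracy $\epsilon$, whatever caustics form. For fixed regularization they deliver the untruncated Tikhonov solution in $d\operatorname{polylog}(d/\epsilon)$ operations, plus polylogarithmic work per evaluation point. Polylogarithmically many training solves determine such networks for most parameters. The proof shows that the time-integrated wave kernel is constructible in the sense of real analytic geometry, and that networks approximate Lipschitz constructible functions at the rate known for holomorphic ones.
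\end{abstract}

\section{Introduction}

This paper concerns the real-time recovery of the source of a wave from a few receiver traces. The data depend linearly on the source $q$ and nonlinearly on parameters $m$ that describe the wave speed, through a parameter-to-observable (p2o) operator $\F(m)$. In a digital twin, both $m$ and the data arrive online, and there is no time to solve the wave equation.

Pham, O'Leary-Roseberry, Ghattas and Willcox~\cite{nemo} introduced neural matrix operators (NEMO) for problems with this structure. NEMO restricts $q$ to a basis of $r_q$ functions chosen offline, learns the resulting matrix as a function of $m$, and solves the normal equations online. Earthquake and ocean acoustic inversion are two of its four motivating applications. Its authors expect a small basis to suffice because the observations are finite dimensional and many solution operators are smoothing. They also identify large $r_q$ and high sampling rates as limitations of the method. This leaves two questions. How large must the basis be for waves? If it is large, can a small surrogate still solve the inverse problem in real time?

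We answer both for analytic media. The basis must be as large as a grid that resolves the wave. A surrogate that is exponentially smaller exists nonetheless, provided that time and position are inputs of the network instead of indices of its output.

Earlier theory does not reach this regime. The fast rates for operator surrogates rest on holomorphic parameter dependence~\cite{osz,hsz,swz}. Finite propagation speed rules this out, since an entry of $\F(m)$ vanishes for all media in which the wave has not yet arrived. Slow decay of Kolmogorov widths is known for a one-dimensional wave problem~\cite{greif}. Networks overcome such barriers for transport equations~\cite{laakmann,lanthaler}, and frequency-robust bounds are known for scattering by convex obstacles in a homogeneous medium~\cite{henriquez}. Those constructions follow characteristics or use known phases. With a variable wave speed, rays cross and form caustics that move, merge and degenerate as $m$ varies. Wave packet methods~\cite{curvelet} and Hadamard integrators~\cite{wei} pass through caustics, but their cost is polynomial in the bandwidth and is paid again for each medium. Real-time inversion without low rank was achieved in~\cite{henneking} by working in data space, with an offline computation for one fixed medium. We are not aware of an earlier surrogate bound that is polylogarithmic in the bandwidth and uniform through caustics. Our contributions are the following:
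\begin{enumerate}
\item \textbf{Holomorphic approximation rates for wave propagation.} The time-integrated wave kernel is approximated uniformly in time, position and parameters with error $\exp(-W^{1/(p+4)}/C)$ by networks with $W$ coefficients. No condition is placed on the rays.
\item \textbf{Inversion at a cost nearly linear in the data length,} with no basis truncation and with polylogarithmically many training solves.
\item \textbf{The sharp rank of a shared basis.} Under a simple condition on the speed at one receiver, order $d^3$ basis functions are necessary and sufficient.
\end{enumerate}
Section~\ref{sec:methods} describes the surrogate and states the first two results. Section~\ref{sec:results} states the third and compares costs. Section~\ref{sec:conclusions} discusses limitations. All proofs are in the appendices.

\section{Methods}\label{sec:methods}

Section~\ref{sec:problem} sets up the inverse problem, Section~\ref{sec:kernels} introduces the functions to be learned, and Section~\ref{sec:inverse} gives the inversion method and its guarantees.

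\subsection{Problem Definition}\label{sec:problem}

Let $\M=[-1,1]^p$, let $\Omega\subset\R^3$ be a bounded open box, and fix receivers $\xi_1,\dots,\xi_{n_x}\notin\overline\Omega$ and a recording time $T$. For $m\in\M$ and $q\in\mathcal Q=L^2(\Omega)$, the state solves
\begin{equation}\label{eq:wave}
\partial_t^2u-c(x;m)^2\Delta u=0\quad\text{in }(0,T)\times\R^3,\qquad u(0)=0,\quad\partial_tu(0)=q .
\end{equation}

\begin{assumption}\label{ass}
The speed $c$ is positive and smooth in $(x,m)$, and constant for large $|x|$. It is real analytic on a neighborhood of $\mathcal B\times\M$, where $\mathcal B$ is a closed ball containing every point within distance $c_{\max}T$ of a receiver, and $c_{\max}=\max c$.
\end{assumption}

Each receiver records $n_t$ filtered samples, so the data dimension is $d=n_xn_t$. The filter $w$ is the cardinal B-spline of a fixed order $J\ge6$, supported on $[0,J]$. With $h=T/(n_t+J)$, the p2o operator is
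\begin{equation}\label{eq:p2o}
(\F(m)q)_{ik}=h^{-1/2}\int_0^Tw(t/h-k)\,u(t,\xi_i)\,dt,\qquad 0\le k<n_t .
\end{equation}
The bandwidth of the data is therefore proportional to $d$. With this scaling, $\|\F(m)\|$ is bounded independently of $d$ (Proposition~\ref{prop:bounds}). Given data $\mathbf d\in\R^d$, we seek
\begin{equation}\label{eq:ip}
q^\star=\operatorname*{argmin}_{q\in\mathcal Q}\ \frac12\|\F(m)q-\mathbf d\|_2^2+\frac\gamma2\|q\|_{\mathcal Q}^2 .
\end{equation}
This is the problem of~\cite{nemo} with unit noise covariance. Throughout, $C$ denotes a large constant that may depend on the family $c$, on $\Omega$, $T$, $J$ and on the receivers. It never depends on $m$, $d$, $\gamma$ or a tolerance.

\subsection{Learning Kernels in Place of Matrices}\label{sec:kernels}

Write $\I g(t)=\int_0^tg$. Define kernels $U_i$ and $V_{ij}$, for $t,s\in[0,T]$, by
\begin{equation}\label{eq:kernels}
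\I^Ju(t,\xi_i)=\int_\Omega U_i(t,y;m)q(y)\,dy,\qquad
V_{ij}(t,s;m)=\int_\Omega U_i(t,y;m)U_j(s,y;m)\,dy .
\end{equation}
They are functions of $p+4$ and $p+2$ variables, and they do not depend on the sampling rate. Let $\Delta_hg(t)=g(t+h)-g(t)$. The B-spline identity $\Delta_h^Jg(kh)=h^{J-1}\int w(t/h-k)g^{(J)}(t)\,dt$ gives the rows $f_{ik}\in\mathcal Q$ of $\F(m)$ and the Gram matrix $G=\F(m)\F(m)^*$:
\begin{equation}\label{eq:entries}
f_{ik}(y)=h^{1/2-J}\Delta_h^JU_i(kh,y;m),\qquad
G_{ik,jl}=h^{1-2J}\Delta_{h,t}^J\Delta_{h,s}^JV_{ij}(kh,lh;m).
\end{equation}

\paragraph{Choice of architecture}
We use networks with a bounded number of nodes and trainable spline activations.

\begin{definition}
A spline network with $L$ nodes and order $D\ge2$ maps $z\in\R^N$ to $v_L$, where
\[
v_j=\sigma_j\big(P_j(z,v_1,\dots,v_{j-1})\big),\qquad j=1,\dots,L .
\]
Each $P_j$ is a polynomial of degree at most $D$. Each $\sigma_j:\R\to\R$ is continuous and consists of at most $D$ polynomial pieces of degree at most $D$. The size of the network is its number of knots and nonzero coefficients.
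\end{definition}

The size of a ReLU network is, as usual, its number of nonzero weights and biases.

\paragraph{Training data}
By reciprocity, $U_i(\cdot,\cdot;m)$ is obtained from one wave solve with a point source at $\xi_i$. One training parameter thus costs $n_x$ solves, followed by quadrature for $V_{ij}$.

\subsection{Data-Space Inverse Problem}\label{sec:inverse}

As in~\cite{henneking}, we write the solution of \eqref{eq:ip} in data space:
\begin{equation}\label{eq:dual}
(G+\gamma I)\boldsymbol\alpha=\mathbf d,\qquad q^\star(y)=\sum_{i,k}\alpha_{ik}f_{ik}(y).
\end{equation}
The surrogate solution $q^\ddagger$ is obtained by inserting networks into \eqref{eq:entries} and solving \eqref{eq:dual} by Chebyshev iteration. The matrix is never formed. We count arithmetic operations and comparisons on real numbers.

\begin{theorem}[Polylogarithmic Surrogates and Nearly Linear Inversion]\label{thm:main}
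Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,\frac12)$, each kernel in \eqref{eq:kernels} is approximated within $\eta$, uniformly in all its arguments, by a spline network with at most $C$ nodes, order at most $C\log(1/\eta)$, and size at most
\[
C\log^{p+4}(1/\eta).
\]
It is also approximated within $\eta$ by a ReLU network of size at most $C\log^{p+5}(1/\eta)$.
\item[(b)] Let $\gamma,\epsilon\in(0,1]$, and put $\eta=\epsilon\gamma^2d^{-3J}/C$ and $\Lambda=\log(4d/(\gamma\epsilon))$. For every $m\in\M$ and $\mathbf d\in\R^d$, the spline networks of (a) yield, in at most $Cd\gamma^{-1/2}\Lambda^C$ operations, a representation of a function $q^\ddagger$ with
\begin{equation}\label{eq:guarantee}
\sup_{y\in\Omega}|q^\ddagger(y)-q^\star(y)|\le\epsilon\|\mathbf d\|_2 .
\end{equation}
Each value $q^\ddagger(y)$ then costs at most $C\Lambda^C$ operations.
\item[(c)] Let $\mu$ be any probability measure on $\M$ and let $\delta\in(0,\frac12)$. Draw at least $C\Lambda^C\delta^{-1}\log(1/\delta)$ independent parameters from $\mu$. With probability at least $1-\delta$, the following holds. Any spline networks that obey the node and order bounds of (a), and that fit the kernels uniformly within $\eta$ at the drawn parameters, satisfy the conclusions of (b) for all $m$ outside a set of $\mu$-measure at most $\delta$.
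\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:kernel} and~\ref{app:networks}. The ReLU bound in (a) has the same order as the bound of~\cite{osz} for a holomorphic function of $p+4$ variables. Wavefronts and caustics therefore affect only the constant. In (b), the reference $q^\star$ is the solution of the infinite-dimensional problem \eqref{eq:ip}, and the dependence on $d$ is that of reading the data, up to logarithms.

The argument never classifies caustics. For short times, Hadamard's series for the wave kernel converges. For longer times, the kernel is a finite sum of integrals of products of short-time kernels. A theorem of Cluckers and Miller~\cite{cm} keeps such integrals within the class of constructible functions, which have a normal form that networks can evaluate.

\paragraph{Uncertainty quantification}
Under the Gaussian interpretation of \eqref{eq:ip}, the posterior covariance is $\gamma^{-1}(I-\F^*(G+\gamma I)^{-1}\F)$. Write $\mathbf f(y)=(f_{ik}(y))$. The update to the prior has kernel $\gamma^{-1}\mathbf f(y)^T(G+\gamma I)^{-1}\mathbf f(y')$, which is the reconstruction from the data $\gamma^{-1}\mathbf f(y')$. Each column of the update is thus available at the cost in (b).

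\section{Results}\label{sec:results}

We now compare Theorem~\ref{thm:main} with methods that choose a subspace of $\mathcal Q$ offline. The comparison is analytical, and no numerical experiments are reported.

\subsection{The rank that a shared basis requires}

The optimal basis in~\cite{nemo} consists of the leading eigenfunctions of the averaged Hessian $\Hbar=\E_{m\sim\mu}[\F(m)^*\F(m)]$. If $\lambda_1\ge\lambda_2\ge\cdots$ are its eigenvalues, then $\sum_{j>r}\lambda_j$ is the least mean-square error in $\F(m)$ that a basis of size $r$ can achieve. The sum of all the eigenvalues is at most $Cd$.

\begin{theorem}[Sharp Rank of the Averaged Hessian]\label{thm:rank}
Let Assumption~\ref{ass} hold and let $\mu$ be uniform on $\M$. Suppose that the Jacobian of $m\mapsto\nabla_x\log c(\xi_1;m)$ has rank at least two somewhere. Suppose also that, for some $m$, the travel time from $\xi_1$ to some point of $\Omega$ is less than $T$. Then for all $r\ge1$,
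\begin{equation}\label{eq:tail}
C^{-1}d-Cr^{1/3}\ \le\ \sum_{j>r}\lambda_j\ \le\ Cd\,(d^3/r)^{4/3}.
\end{equation}
Moreover, given $m$, let $\mathbf d\sim\mathcal N(0,\gamma^{-1}G+I)$, which is its law in the Gaussian model. For every $\gamma>0$ and every subspace $\Phi\subset\mathcal Q$ of dimension $r$,
\begin{equation}\label{eq:inverse-lower}
\frac{\E\dist(q^\star,\Phi)^2}{\E\|q^\star\|_{\mathcal Q}^2}\ \ge\ C^{-1}-C\,\frac{r^{1/3}}{d}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:rank}. The rank hypothesis holds, for example, when $\xi_1=0$ and $\log c=\varsigma(m_1\sin x_1+m_2\sin x_2)$ near $\mathcal B$, for any amplitude $\varsigma>0$. In a fixed medium, a receiver sees only oscillations of $q$ along its own rays. Two uncertain parameters turn each ray through an open set of directions, and a shared basis must contain all the resulting oscillations.

The bound \eqref{eq:inverse-lower} does not depend on how a method computes its coefficients. It applies to NEMO with an exact network, and equally to the reduced forward surrogates and direct inverse maps considered in~\cite{nemo}.

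\subsection{Comparison with existing approaches}

Table~\ref{tab} collects the costs. A NEMO that reaches a small fixed tolerance must output a matrix with $dr_q\gtrsim d^4$ entries. The spline networks have polylogarithmically many coefficients. They store the reconstruction as $d\operatorname{polylog}d$ numbers and evaluate it only where it is requested. A complete resolved image still has order $d^3$ points, each of which costs polylogarithmic work.

\begin{table}[h]
\centering
\caption{\textbf{Cost of inversion for a new medium.} Dependence on $d$, for fixed $\gamma$ and a small fixed tolerance, under the hypotheses of Theorem~\ref{thm:rank}.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Method & Surrogate size & Online operations\\
\midrule
Time stepping on a resolved grid & none & $\gtrsim d^4$\\
NEMO with any shared basis & $\gtrsim d^4$ outputs & $\gtrsim d^4$\\
Theorem~\ref{thm:main} & $\mathcal O(\log^{p+4}d)$ & $\mathcal O(d\log^Cd)$, then $\mathcal O(\log^Cd)$ per point\\
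\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion}

Several ingredients have earlier sources. Composing short-time Hadamard kernels to pass caustics is the principle behind the integrators of~\cite{wei}. Stability of tame functions under integration was applied to Feynman amplitudes in~\cite{douglas}. That tame sets admit logarithmically many analytic charts, away from a small exceptional set, goes back to Yomdin~\cite{yomdin} and to Binyamini and Novikov~\cite{binyamini}. Emulation of elementary circuits by networks is developed in~\cite{yarotsky,kratsios}. Medians of shifted networks are used in~\cite{lu} to obtain uniform bounds, and summation of piecewise polynomial filters by repeated integration appears in~\cite{heckbert}. What we add is the global, parametric structure of the wave kernel (Proposition~\ref{prop:constructible}), the holomorphic rate for constructible functions (Proposition~\ref{prop:approx}), and the two theorems on inversion.

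\section{Conclusions}\label{sec:conclusions}

For waves in uncertain analytic media, low rank of each p2o operator does not give a small shared basis, and real-time inversion does not need one. The closed-form solution that motivates NEMO can be evaluated from a surrogate of polylogarithmic size, at a cost nearly linear in the number of samples.

The results have limits. The constants come from subanalytic preparation, are not explicit, and may grow rapidly with $T$ and $p$. Theorem~\ref{thm:main}(c) bounds the number of training solves. Each solve must still resolve the wave, and we give no efficient algorithm for fitting the networks. The online cost retains the factor $\gamma^{-1/2}$ of an iterative solver.

We have also assumed an analytic medium with finitely many parameters, and no boundaries or interfaces. Near a curved boundary, rays can reflect arbitrarily often in finite time, so the finite composition used here is not available. Extending the theory to that setting is the main step toward realistic ocean and Earth models.

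\begin{thebibliography}{99}\small
\bibitem{nemo} J.~V. Pham, T.~O'Leary-Roseberry, O.~Ghattas, and K.~E. Willcox, ``Real-time inverse solutions via neural matrix operators,'' arXiv:2608.24833, 2026.
\bibitem{osz} J.~A.~A. Opschoor, C.~Schwab, and J.~Zech, ``Exponential ReLU DNN expression of holomorphic maps in high dimension,'' \emph{Constr. Approx.}, vol.~55, 2022.
\bibitem{hsz} L.~Herrmann, C.~Schwab, and J.~Zech, ``Neural and spectral operator surrogates: unified construction and expression rate bounds,'' \emph{Adv. Comput. Math.}, vol.~50, 2024.
\bibitem{swz} C.~Schwab, J.~Westermann, and J.~Zech, ``Operator surrogates,'' arXiv:2610.18210, 2026.
\bibitem{greif} C.~Greif and K.~Urban, ``Decay of the Kolmogorov $N$-width for wave problems,'' \emph{Appl. Math. Lett.}, vol.~96, 2019.
\bibitem{laakmann} F.~Laakmann and P.~Petersen, ``Efficient approximation of solutions of parametric linear transport equations by ReLU DNNs,'' \emph{Adv. Comput. Math.}, vol.~47, 2021.
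\bibitem{lanthaler} S.~Lanthaler, R.~Molinaro, P.~Hadorn, and S.~Mishra, ``Nonlinear reconstruction for operator learning of PDEs with discontinuities,'' in \emph{ICLR}, 2023.
\bibitem{henriquez} F.~Henr\'iquez and C.~Schwab, ``Deep ReLU neural network emulation in high-frequency acoustic scattering,'' preprint, 2024.
\bibitem{curvelet} E.~J. Cand\`es and L.~Demanet, ``The curvelet representation of wave propagators is optimally sparse,'' \emph{Comm. Pure Appl. Math.}, vol.~58, 2005.
\bibitem{wei} Y.~Wei, J.~Cheng, R.~Burridge, and J.~Qian, ``Hadamard integrator for time-dependent wave equations: Lagrangian formulation via ray tracing,'' \emph{J. Comput. Phys.}, vol.~497, 2024.
\bibitem{henneking} S.~Henneking, S.~Venkat, and O.~Ghattas, ``Goal-oriented real-time Bayesian inference for linear autonomous dynamical systems with application to digital twins for tsunami early warning,'' preprint, 2025.
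\bibitem{cm} R.~Cluckers and D.~J. Miller, ``Stability under integration of sums of products of real globally subanalytic functions and their logarithms,'' \emph{Duke Math. J.}, vol.~156, 2011.
\bibitem{douglas} M.~R. Douglas, T.~W. Grimm, and L.~Schlechter, ``The tameness of quantum field theory, Part I: Amplitudes,'' preprint, 2022.
\bibitem{yomdin} Y.~Yomdin, ``Analytic reparametrization of semi-algebraic sets,'' \emph{J. Complexity}, vol.~24, 2008.
\bibitem{binyamini} G.~Binyamini and D.~Novikov, ``Complex cellular structures,'' \emph{Ann. of Math.}, vol.~190, 2019.
\bibitem{yarotsky} D.~Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Networks}, vol.~94, 2017.
\bibitem{kratsios} A.~Kratsios, S.~Brugiapaglia, B.~J. Kim, G.~Cousins, and H.~S\'aez de Oc\'ariz Borde, ``Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation,'' arXiv:2606.26705, 2026.
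\bibitem{lu} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang, ``Deep network approximation for smooth functions,'' \emph{SIAM J. Math. Anal.}, vol.~53, 2021.
\bibitem{heckbert} P.~S. Heckbert, ``Filtering by repeated integration,'' in \emph{SIGGRAPH}, 1986.
\bibitem{vdd} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{vddm} L.~van den Dries and C.~Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, 1996.
\bibitem{parusinski} A.~Parusi\'nski, ``Lipschitz stratification of subanalytic sets,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol.~27, 1994.
\bibitem{lionrolin} J.-M. Lion and J.-P. Rolin, ``Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles,'' \emph{Ann. Inst. Fourier}, vol.~47, 1997.
\bibitem{vc} V.~N. Vapnik and A.~Ya. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory Probab. Appl.}, vol.~16, 1971.
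\bibitem{hadamard} J.~Hadamard, \emph{Lectures on Cauchy's Problem in Linear Partial Differential Equations}. Yale University Press, 1923.
\bibitem{friedlander} F.~G. Friedlander, \emph{The Wave Equation on a Curved Space-Time}. Cambridge University Press, 1975.
\bibitem{gj} P.~W. Goldberg and M.~R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, vol.~18, 1995.
\bibitem{behw} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, 1989.
\bibitem{hormander} L.~H\"ormander, ``Oscillatory integrals and multipliers on $FL^p$,'' \emph{Ark. Mat.}, vol.~11, 1973.
\end{thebibliography}

\appendix

\section{Overview of notation and cited results}\label{app:tools}

The word \emph{subanalytic} always means globally subanalytic. These sets form the smallest class that contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes, and that is closed under Boolean operations, products and projections. A function is subanalytic if its graph is. A family of sets is subanalytic if it consists of the fibers of one subanalytic set. A function is \emph{constructible} if it is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions. We use four published facts.

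\begin{itemize}
\item[(T1)] \emph{Cells}~\cite{vdd,vddm}. Up to a subanalytic null set, a bounded subanalytic set is a finite disjoint union of cells
\[
\{z:\ \theta_i^-(z_1,\dots,z_{i-1})<z_i<\theta_i^+(z_1,\dots,z_{i-1}),\ i=1,\dots,N\}
\]
with subanalytic walls $\theta_i^\pm$. For each $k$, a subanalytic function on a box is $C^k$ off a closed subanalytic null set, with subanalytic derivatives. Consequently a constructible function is $C^k$ off such a set, with constructible derivatives.

\item[(T2)] \emph{Preparation} (\cite{parusinski,lionrolin}, applied to one variable after another; see also~\cite{cm}). Let $f$ be subanalytic on $[0,1]^N$. Up to a subanalytic null set, the cube is a finite disjoint union of subanalytic pieces. On each piece, either $f=0$ or
\begin{equation}\label{eq:prep}
f(z)=|\tilde z|^{\beta_0}F\big(|\tilde z|^{\beta_1},\dots,|\tilde z|^{\beta_l}\big),\qquad\tilde z_i=z_i-\theta_i(z_1,\dots,z_{i-1})\ne0 .
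\end{equation}
Here the centers $\theta_i$ are subanalytic, $\beta_j\in\mathbb Q^N$, and $|\tilde z|^\beta$ is the monomial in $|\tilde z_1|,\dots,|\tilde z_N|$ with exponent vector $\beta$. The arguments of $F$ are bounded on the piece, and $F$ is analytic and nonvanishing near the closure of their joint range.

\item[(T3)] \emph{Integration}~\cite{cm}. If $f(z,y)$ is constructible and is integrable in $y$ for every $z$, then $\int f(z,y)\,dy$ is constructible.

\item[(T4)] \emph{Sampling}~\cite{vdd,vc}. A subanalytic family of sets has finite Vapnik--Chervonenkis (VC) dimension. Hence, for any probability measure, there is a finite list of points whose empirical measure is within $1/8$ of it on every set of the family.
\end{itemize}

Put $A=-c^2\Delta$, which is self-adjoint on $L^2(c^{-2}dx)$, and $S(t)=\sin(t\sqrt A)/\sqrt A$. Then \eqref{eq:wave} has the solution $u(t)=S(t)q$. We write $E(t,x,y;m)$ for the kernel of $S(t)$, and $\tau(x,y;m)$ for the travel time, which is the distance in the metric $g=c^{-2}dx^2$.

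\section{Structure of the wave kernel}\label{app:kernel}

\subsection{Short times}

The first proposition is Hadamard's~\cite{hadamard,friedlander}. We include the convergence estimate because joint analyticity in $m$ is needed.

\begin{proposition}\label{prop:local}
There is $t_0>0$ such that, for $0<t\le t_0$, $x\in\mathcal B$ and $m\in\M$,
\begin{equation}\label{eq:local}
E(t,x,y;m)=\frac{a(x,y;m)}{\tau}\,\delta(t-\tau)+b(t,x,y;m)\,\mathbf 1_{\tau<t}.
\end{equation}
The functions $a>0$, $b$ and $\tau^2$ are analytic near the compact set given by $0\le t\le t_0$, $x\in\mathcal B$, $|x-y|\le c_{\max}t_0$ and $m\in\M$.
\end{proposition}

\begin{proof}
Since $\Delta_g=c^2\Delta-c\nabla c\cdot\nabla$, the operator $P=c^{1/2}Ac^{-1/2}$ equals $-\Delta_g$ plus a potential that is analytic where $c$ is. Let $E_P$ be its sine kernel with respect to the volume of $g$, so that $E=c(x)^{-1/2}E_P\,c(y)^{-5/2}$. Let $v$ be normal coordinates of $y$ about $x$, and let $\Theta$ be the volume density in them. Then $\tau^2=|v|^2$. Hadamard's expansion is
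\begin{equation}\label{eq:hadamard}
E_P=\frac{u_0}{4\pi\tau}\,\delta(t-\tau)+\frac1{2\pi}\sum_{k\ge1}\frac{u_k}{4^k(k-1)!}\,(t^2-\tau^2)_+^{k-1},
\end{equation}
where $u_k=\Theta^{-1/2}\tilde u_k$, $\tilde u_0=1$, and
\[
\tilde u_k(v)=-\int_0^1s^{k-1}(\tilde P\tilde u_{k-1})(sv)\,ds,\qquad\tilde P=\Theta^{1/2}P\Theta^{-1/2}.
\]
By this recursion, applying $\partial_t^2+P$ to the terms with $k\le K$ gives the point source plus a residual proportional to $(Pu_K)(t^2-\tau^2)_+^{K-1}/(4^K(K-1)!)$.

For small $\rho$, the coefficients of $\tilde P$ are holomorphic and bounded for $v\in\mathbb C^3$ with $|v|<2\rho$, and for $(x,m)$ in a complex neighborhood of $\mathcal B\times\M$. Let $\|\cdot\|_r$ be the supremum over $|v|<r$ and this neighborhood. Cauchy's estimates give
\[
\|\tilde u_k\|_r\le\frac{C}{k(r'-r)^2}\,\|\tilde u_{k-1}\|_{r'},\qquad r<r'\le2\rho .
\]
Passing from $2\rho$ to $\rho$ in $k$ equal steps gives $\|\tilde u_k\|_\rho\le C^kk^{2k}/k!\le C_1^kk!$. The power series in $t^2-\tau^2$ in \eqref{eq:hadamard} therefore converges uniformly near zero to a jointly holomorphic function, and the residuals tend to zero. By uniqueness of the forward solution, the sum equals $E_P$ for small $t$.
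\end{proof}

\begin{proposition}\label{prop:bounds}
Uniformly in $m$, we have $\int_0^T|(S(t)q)(\xi_i)|^2dt\le C\|q\|^2_{L^2(\R^3)}$ and $\|\F(m)\|^2\le C_0$, with $C_0$ independent of $d$. The kernels $U_i$ and $V_{ij}$ are Lipschitz on $[0,T]\times\overline\Omega\times\M$ and $[0,T]^2\times\M$, respectively.
\end{proposition}

\begin{proof}
It suffices to treat smooth $q$. The geodesic sphere $\{\tau=t\}$ has area at most $Ct^2$ for $t\le t_0$. So \eqref{eq:local} and the Cauchy--Schwarz inequality give
\[
|(S(t)q)(\xi_i)|^2\le C\int_{\tau=t}q^2\,d\sigma+C\|q\|^2 .
\]
The coarea formula proves the first bound on $[0,t_0]$. The identity
\[
S(t+s)q=S(t-s)q+2S(s)\cos(t\sqrt A)q,\qquad 0\le s\le t_0,
\]
used at $t=t_0,2t_0,\dots$, extends it to $[0,T]$. Since $w\ge0$, $\int w=1$ and $\sum_{k\in\mathbb Z}w(\cdot-k)=1$, we have
\begin{equation}\label{eq:bessel}
\sum_k\Big|h^{-1/2}\int w(t/h-k)\varphi(t)\,dt\Big|^2\le\|\varphi\|_{L^2}^2 .
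\end{equation}
This bounds $\|\F(m)\|$.

Let $v_j=\I^jS(\cdot)\delta_{\xi_i}$. Self-adjointness gives $U_i=c(\xi_i)^2c(y)^{-2}v_J$. Since $\delta_{\xi_i}\in H^{-2}$, energy estimates bound $v_0$ in $C([0,T];H^{-1})$. The difference of $v_0$ at two parameters $m,m'$ solves a wave equation whose source is $\mathcal O(|m-m'|)$ in $H^{-3}$. Hence $v_0$ is Lipschitz in $m$ with values in $C([0,T];H^{-2})$.

Away from $\xi_i$ we have $\Delta v_j=c^{-2}v_{j-2}$ for $j\ge2$. By interior elliptic regularity, $v_4$ and $v_6$ are bounded and Lipschitz in $m$ with values in $H^2$ and $H^4$ of a neighborhood of $\overline\Omega$, uniformly in $t$. Sobolev embedding and $\partial_tv_6=\I v_4$ show that $v_6$ is Lipschitz in $(t,y,m)$. The same follows for $v_J$, $U_i$ and $V_{ij}$.
\end{proof}

\subsection{Arbitrary times}

\begin{proposition}\label{prop:constructible}
The kernels $U_i$ and $V_{ij}$ agree almost everywhere with constructible functions.
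\end{proposition}

\begin{proof}
Choose a piecewise polynomial $\chi\in C^2$ that equals one on $[0,t_0/2]$ and zero on $[t_0,\infty)$. Put
\[
S_0=\chi S,\qquad\mathcal R=(\partial_t^2+A)S_0=(2\chi'S)'-\chi''S .
\]
Let $*$ denote convolution in time of operator-valued functions. Duhamel's formula gives $S_0=S+S*\mathcal R$. Since $\mathcal R$ vanishes on $[0,t_0/2]$, iteration terminates on $[0,T]$. With $K=\max(J,\lceil2T/t_0\rceil)$, we obtain $S=\sum_{k=0}^K(-1)^kS_0*\mathcal R^{*k}$ there. Time integration can be moved onto any factor of a convolution, so
\begin{equation}\label{eq:finite}
\I^{2K+1}S=\sum_{k=0}^K(-1)^k\,\I^{2(K-k)}\big[(\I S_0)*(\I^2\mathcal R)^{*k}\big],\qquad
\I^2\mathcal R=2\I(\chi'S)-\I^2(\chi''S).
\end{equation}

Let $\psi$ be $\chi$, $\chi'$ or $\chi''$, and put $t'=\min(t,t_0)$. For $x\in\mathcal B$, Proposition~\ref{prop:local} shows that $\I(\psi S)(t)$ has the kernel
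\[
\mathbf 1_{0<\tau<t'}\Big(\frac{\psi(\tau)\,a}{\tau}+\int_\tau^{t'}\psi(s)\,b(s,x,y;m)\,ds\Big).
\]
By (T3) this is constructible in $(t,x,y,m)$. It is bounded by $C/|x-y|$ and vanishes for $|x-y|>c_{\max}t$. Further time integration preserves these three properties.

Evaluate \eqref{eq:finite} at $x=\xi_i$. Each term is an integral of a product of such kernels over intermediate times and positions. The times add up to at most $T$, so all intermediate positions lie in $\mathcal B$. The integrals converge absolutely for every $(t,y,m)$, because $\int_{\mathcal B}|x-z|^{-1}|z-y|^{-1}dz\le C$. By (T3), $\I^{2K+1}E(t,\xi_i,y;m)$ agrees almost everywhere with a constructible function.

On $[0,T]\times\overline\Omega\times\M$ this kernel equals $\I^{2K+1-J}U_i$, which is continuous. By (T1), it coincides with the constructible function off a closed subanalytic null set, outside which we may differentiate $2K+1-J$ times in $t$. Thus $U_i$ is constructible off that set. Setting it to zero on that set gives a bounded constructible function. Now (T3) and Fubini's theorem give the claim for $V_{ij}$.
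\end{proof}

\section{Analysis of network-based inversion}\label{app:networks}

\subsection{Approximation of constructible functions}

Theorem~\ref{thm:main}(a) follows from Propositions~\ref{prop:bounds} and~\ref{prop:constructible} and the next result, after an affine change of variables. In this subsection constants depend on $f$.

\begin{proposition}\label{prop:approx}
Let $N\ge2$, and let $f:[0,1]^N\to\R$ be Lipschitz and almost everywhere equal to a constructible function. For $\epsilon\in(0,\frac12)$, $f$ is approximated uniformly within $\epsilon$ by a spline network with at most $C$ nodes, order at most $C\log(1/\epsilon)$, and size at most $C\log^N(1/\epsilon)$. The same accuracy is achieved by a ReLU network of size at most $C\log^{N+1}(1/\epsilon)$.
\end{proposition}

\begin{proof}
\emph{Step 1: subanalytic functions outside a small set.} We prove the following by induction on $N\ge0$. If $f$ is subanalytic on $[0,1]^N$, there are a subanalytic family of sets $X_\eta$, $0<\eta<\frac12$, of measure at most $C\eta$, and spline networks $f_\eta$, such that outside $X_\eta$
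\begin{equation}\label{eq:claim}
|f-f_\eta|\le\eta,\qquad\text{and either }f=0\text{ or }\eta^C\le|f|\le\eta^{-C}.
\end{equation}
The network $f_\eta$ has at most $C$ nodes, order at most $C\log(1/\eta)$, and size at most $C\log^{\max(N,2)}(1/\eta)$.

For $N=0$ the function is constant. For $N\ge1$, apply (T2). By compactness, we can subdivide the pieces so that the arguments of $F$ in \eqref{eq:prep} stay in a box on which one Taylor series of $F$ converges geometrically. By (T1), we can subdivide further so that the pieces are cells. Extend all walls and centers by zero. They are finitely many subanalytic functions $\theta$ of fewer than $N$ variables.

Fix a large integer $\ell$. Let $X_\eta$ be the union of the discarded null sets, the sets $\{|z_i-\theta(z_1,\dots,z_{i-1})|\le\eta\}$, and the cylinders over the exceptional sets of each $\theta$ at the levels $\eta$ and $\eta^\ell$. This family is subanalytic, and $X_\eta$ has measure at most $C\eta$ by Fubini's theorem. Outside $X_\eta$,
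\begin{equation}\label{eq:margin}
\eta\le|z_i-\theta|\le\eta^{-C},
\end{equation}
and the induction hypothesis provides $z_i-\theta$ with error at most $\eta^\ell$. Together with \eqref{eq:prep}, the bound \eqref{eq:margin} proves the second part of \eqref{eq:claim}. In the error estimates below, $C$ does not depend on $\ell$.

Take a ramp that vanishes on $(-\infty,0]$ and equals one on $[\eta/2,\infty)$, and apply it to the approximations of $z_i-\theta_i^-$ and $\theta_i^+-z_i$. The product of the results is exactly the indicator of the cell, outside $X_\eta$.

Next, interpolate $\log|x|$ at Chebyshev--Lobatto points on each dyadic interval that meets the range $\eta/2\le|x|\le2\eta^{-C}$. This gives a continuous spline of order $\mathcal O(\log(1/\eta))$ with error at most $\eta^\ell$. On $|x|\le C\log(1/\eta)$, a Taylor polynomial of degree $\mathcal O(\log(1/\eta))$ approximates $e^x$ equally well. Composing the two yields each monomial $\pi_j=|\tilde z|^{\beta_j}$ with error at most $\eta^{\ell-C}$.

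Let $Q$ be a Taylor polynomial of $F$ of degree $D_0\le C\log(1/\eta)$, chosen so that $\pi_0|F-Q|\le\eta/2$ on the cell outside $X_\eta$. Expand it in the monomials $\pi_1^{\nu_1}\cdots\pi_l^{\nu_l}$. The absolute values of its coefficients sum to at most $C^{D_0}\le\eta^{-C}$. On the cell,
\[
\pi_1^{\nu_1}\cdots\pi_l^{\nu_l}=|\tilde z|^{\nu_1\beta_1+\dots+\nu_l\beta_l}.
\]
The exponent on the right lies in a fixed lattice in $\mathbb Q^N$ and has norm $\mathcal O(D_0)$. It therefore takes only $\mathcal O(D_0^N)$ values, however large $l$ is. Keep one monomial for each value and merge the coefficients. The new polynomial has $\mathcal O(D_0^N)$ terms and agrees with $Q$ at the true arguments. Its Lipschitz constant on a fixed bounded set is at most $\eta^{-C}$.

Evaluate this polynomial at the approximate monomials, multiply by the approximation of $\pi_0$ and by the indicator, and sum over the cells. Outside $X_\eta$ the error is at most $\eta/2+\eta^{\ell-C}$, which is at most $\eta$ for large $\ell$. The number of nodes is bounded, and each spline has $\mathcal O(\log^2(1/\eta))$ coefficients. This completes the induction.

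\emph{Step 2: constructible functions.} Apply Step 1 at the levels $\eta$ and $\eta^\ell$ to each subanalytic function in a representation of $f$. Outside the exceptional sets, all factors are at most $\eta^{-C}$, and the arguments of the logarithms lie in $[\eta^C,\eta^{-C}]$. The logarithm spline and one further polynomial node give $|f-f_\eta|\le\eta$ for large $\ell$, with the same bounds on the network and on $X_\eta$. If $f$ is continuous and only almost everywhere constructible, then by (T1) the two functions agree off a subanalytic null set. We add that set to $X_\eta$.

\emph{Step 3: removal of the exceptional set.} Take $\eta=\epsilon^N/C$, so that $X_\eta$ has measure at most $\epsilon^N/8$. For each $z$ in the cube, the set
\[
Y_z=\{z'\in[0,1]^N:\ (1-\epsilon)z+\epsilon z'\in X_\eta\}
\]
has measure at most $1/8$. As $z$ and $\epsilon$ vary, these sets form a subanalytic family. By (T4), there are points $z'_1,\dots,z'_R$, with $R$ independent of $\epsilon$, of which at most a quarter lie in any $Y_z$. Since $f$ is Lipschitz, at least three quarters of the values $f_\eta((1-\epsilon)z+\epsilon z'_j)$ are within $C\epsilon$ of $f(z)$, for every $z$. So is their median, which a bounded number of nodes computes by sorting. Rescaling $\epsilon$ proves the first assertion.

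\emph{Step 4: ReLU networks.} Make each activation constant outside an interval that contains the values used above, and clip the arguments of the merged polynomials to a fixed box. These are the only $P_j$ of unbounded degree. Each node is then bounded by $\epsilon^{-C}$ and has Lipschitz constant at most $\epsilon^{-C}$. Each spline is a sum of $\mathcal O(\log(1/\epsilon))$ polynomials in clipped and rescaled variables, with coefficients at most $\epsilon^{-C}$. If the powers of each variable are formed once, the network uses $\mathcal O(\log^N(1/\epsilon))$ multiplications. An error in any of them is amplified by at most $\epsilon^{-C}$. Replace each by the ReLU product of~\cite{yarotsky}, which attains any fixed power of $\epsilon$ as its error on these ranges with size $\mathcal O(\log(1/\epsilon))$.
\end{proof}

\subsection{Online cost and inversion error}

The bounded number of nodes is what permits fast summation.

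\begin{proposition}\label{prop:sum}
Let $\hat f(s,z)$ be a spline network with $L$ nodes and order $D$, where $s$ is scalar. Let $s_0<\dots<s_n$ and weights $\omega_0,\dots,\omega_n$ be given, with $n\ge2$. After $nD^C$ preliminary operations, the sum $\sum_k\omega_k\hat f(s_k,z)$ can be computed exactly for any $z$ in $D^C\log n$ operations. Here $C$ depends only on $L$ and the number of inputs.
\end{proposition}

\begin{proof}
In advance, compute the prefix sums $\sum_{k\le k'}\omega_ks_k^j$ for all $k'$ and all $j\le D^{2L}$. Given $z$, process the nodes in order. We maintain a partition of the indices into blocks of consecutive integers. On each block, every node processed so far is a known polynomial in $s$, of degree at most $D^{2L}$.

To add a node $\sigma(P(\cdot))$, substitute these polynomials into $P$, obtaining a polynomial $Q(s)$ on each block. For each knot $\kappa$ of $\sigma$, the polynomial $Q-\kappa$ is zero or has at most $D^{2L}$ roots. Sturm's theorem counts its roots in an interval in $D^C$ operations. Bisection on the indices therefore finds all grid points and grid intervals containing a root in $D^C\log n$ operations. Split the block at these places. A single piece of $\sigma$ applies on each new block, so the new node is a polynomial there.

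Each node multiplies the number of blocks by at most $D^C$. At the end there are at most $D^C$ blocks, with a larger $C$, and the sum over each is a linear combination of prefix sums.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We use only the node and order bounds, and that the kernel errors at the given $m$ are at most $3\eta$. Define $\hat{\mathbf f}(y)$ and $\hat G$ by inserting the networks into \eqref{eq:entries}, and replace $\hat G$ by its symmetric part. Since $h^{-1}\le Cd$,
\[
\|\mathbf f(y)\|_2\le Cd^J,\qquad\|\hat{\mathbf f}(y)-\mathbf f(y)\|_2\le Cd^J\eta,\qquad\|\hat G-G\|_2\le Cd^{2J}\eta\le\gamma/2 .
\]
By Proposition~\ref{prop:bounds}, the spectrum of $\hat G+\gamma I$ lies in $[\gamma/2,C_0+2]$. In $C\gamma^{-1/2}\Lambda$ steps, Chebyshev iteration produces $\hat{\boldsymbol\alpha}$ within $\eta\|\mathbf d\|_2$ of $(\hat G+\gamma I)^{-1}\mathbf d$. The resolvent identity then gives
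\[
\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|_2\le Cd^{2J}\gamma^{-2}\eta\|\mathbf d\|_2,\qquad\|\hat{\boldsymbol\alpha}\|_2\le3\gamma^{-1}\|\mathbf d\|_2 .
\]
For $q^\ddagger(y)=\hat{\boldsymbol\alpha}^T\hat{\mathbf f}(y)$, it follows that $|q^\ddagger(y)-q^\star(y)|\le Cd^{3J}\gamma^{-2}\eta\|\mathbf d\|_2$. The choice of $\eta$ gives \eqref{eq:guarantee}.

To multiply a vector by $\hat G$, move the difference operator in one time variable onto the vector. Apply Proposition~\ref{prop:sum} at each of the $\mathcal O(d)$ grid values of the other time variable, and then take differences in that variable. The transpose is handled in the same way. Each iteration thus costs $Cd\Lambda^C$ operations. Finally, store the prefix sums for the differenced $\hat{\boldsymbol\alpha}$. A value $q^\ddagger(y)$ then requires one query per receiver.
\end{proof}

\subsection{Number of training solves}

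\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Fix one kernel. Write $z$ for its arguments other than $m$, and let $\hat f_*$ be its network from (a). For a network $\hat f_\vartheta$ with the same node and order bounds, put
\[
Z_\vartheta=\{m\in\M:\ |\hat f_\vartheta(z,m)-\hat f_*(z,m)|>2\eta\text{ for some }z\}.
\]
The vector $\vartheta$ of coefficients and knots has at most $C\Lambda^C$ entries. Quantify over $z$ and the node values. Membership in $Z_\vartheta$ is then an existential formula with a bounded number of quantified variables, and with at most $C\Lambda^C$ polynomial conditions of degree at most $C\Lambda^C$. The VC dimension of such a class is polynomial in these quantities~\cite{gj}, so it is at most $C\Lambda^C$.

For a class of VC dimension $v\ge1$, a sample of size $Cv\delta^{-1}\log(1/\delta)$ meets every member of measure greater than $\delta$, with probability at least $1-\delta$~\cite{behw}. If $\hat f_\vartheta$ fits the training kernels within $\eta$, then $Z_\vartheta$ contains no training parameter, and so $\mu(Z_\vartheta)\le\delta$. Outside $Z_\vartheta$ its error is at most $3\eta$, which is what the proof of (b) requires. Replace $\delta$ by $\delta/(n_x+n_x^2)$ and take a union over the kernels.
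\end{proof}

\section{Analysis of dimension reduction errors}\label{app:rank}

We prove Theorem~\ref{thm:rank}. By Fan's variational principle,
\begin{equation}\label{eq:fan}
\sum_{j>r}\lambda_j=\min_{\dim\Phi\le r}\ \E\sum_{i,k}\dist(f_{ik},\Phi)^2 .
\end{equation}
Write $\tau(y;m)=\tau(\xi_1,y;m)$, and translate so that $\xi_1=0$.

\paragraph{A region where the rays turn in two directions.}
Let $O$ be the set of pairs $(y,m)$, with $m$ interior to $\M$, such that $0<\tau<T$ and $y$ is not in the cut locus of $\xi_1$. The minimizing geodesic to such a point is unique and nondegenerate. Hence $O$ is open, and $\tau$ is analytic on it by the inverse function theorem. Following minimizing geodesics back toward $\xi_1$ shows that $O$ is connected. Cut loci are null sets, so the travel time hypothesis implies that $O$ meets $\Omega\times\M$.

Put $n(m)=-\nabla_x\log c(0;m)$ and $\hat y=y/|y|$, and let $\Pi$ be the orthogonal projection onto $\hat y^\perp$. Near $y=0$,
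\[
\tau=\frac{|y|}{c(0;m)}\Big(1+\tfrac12n\cdot y+\mathcal O(|y|^2)\Big),\qquad
\frac{\nabla_y\tau}{|\nabla_y\tau|}=\hat y+\frac{|y|}2\,\Pi n+\mathcal O(|y|^2).
\]
These expansions can be differentiated in $m$, since $\tau/|y|$ is smooth in $(|y|,\hat y,m)$. Choose $\hat y$ normal to a plane in the range of $\partial_mn$, and take $|y|$ small. The direction of $\nabla_y\tau$ then has an $m$-derivative of rank two. After relabeling the parameters,
\begin{equation}\label{eq:det}
\det\big[\nabla_y\tau,\ \partial_{m_1}\nabla_y\tau,\ \partial_{m_2}\nabla_y\tau\big]\ne0
\end{equation}
at a point of $O$. By analyticity, \eqref{eq:det} holds on a dense subset of $O$. In particular it holds at some $(y_0,m_0)\in O$ with $y_0\in\Omega$.

\paragraph{The first arrival.}
Choose a smooth cutoff $\chi_0$ that equals one near the minimizing geodesic from $\xi_1$ to $y_0$, and whose compact support avoids the cut locus for all $m$ near $m_0$. Since the minimizer is unique, we can choose $t_1\in(\tau(y_0;m_0),T)$, a closed ball $B\subset\Omega$ about $y_0$, and a closed cube $\M_0$ about $m_0$ with two properties. First, $\tau<t_1$ and \eqref{eq:det} hold near $B\times\M_0$. Second, for $m\in\M_0$, every path from $\xi_1$ to $B$ of travel time at most $t_1$ stays in the interior of $\{\chi_0=1\}$.

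The coefficients $u_k(\xi_1,\cdot)$ in \eqref{eq:hadamard} are smooth off the cut locus. Multiply the terms with $k\le5$ by $\chi_0$ and subtract them from $E_P$. The difference solves the wave equation with zero initial data and a source in two parts. One part is $C^3$, and it produces a bounded solution by energy estimates. The other is supported where $t\ge\tau$ and $y\in\operatorname{supp}\nabla\chi_0$, so it cannot reach $B$ by time $t_1$. Hence, on $[0,t_1]\times B\times\M_0$,
\[
E(t,\xi_1,y;m)=a_1(y;m)\,\delta(t-\tau)+\text{a bounded function},
\]
with $a_1$ smooth and positive.

Fix a nonzero smooth $\zeta$ supported in $B$, with $0\le\zeta\le1$, and put
\[
g_k=h^{-1/2}\zeta\,a_1\,w(\tau/h-k),\qquad k\in\mathbb Z .
\]
We may assume $d$ is large, since otherwise the lower bound in \eqref{eq:tail} is trivial. Then, for $m\in\M_0$, every $k$ with $g_k\ne0$ satisfies $k\ge0$ and $(k+J)h\le t_1$. For these $\mathcal O(d)$ indices, $\|\zeta f_{1k}-g_k\|^2\le Ch$. Also $\sum_k\|g_k\|^2\ge C^{-1}d$, because $\sum_kw(\cdot-k)^2\ge1/J$.

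Let $\{\phi_j\}$ be an orthonormal basis of $\zeta\Phi$, which has at most $r$ elements. Since $\dist(f_{1k},\Phi)\ge\dist(\zeta f_{1k},\zeta\Phi)$, we obtain for $m\in\M_0$
\begin{equation}\label{eq:reduce}
\sum_k\dist(f_{1k},\Phi)^2\ge\frac12\sum_k\dist(g_k,\zeta\Phi)^2-C\ge C^{-1}d-C-\sum_{j,k}|\langle g_k,\phi_j\rangle|^2 .
\end{equation}

\paragraph{The lower bound.}
Define $I_j(\omega,m)=\int e^{-\mathrm i\omega\tau(y;m)}\zeta a_1\phi_j\,dy$. This is the Fourier transform of the pushforward of $\zeta a_1\phi_j\,dy$ under $\tau$. The pushforward has an $L^2$ density because $\nabla_y\tau\ne0$. By \eqref{eq:bessel} and Plancherel's theorem,
\[
\sum_k|\langle g_k,\phi_j\rangle|^2\le\frac1{2\pi}\int_\R|I_j(\omega,m)|^2d\omega .
\]
Bessel's inequality gives $\sum_j|I_j(\omega,m)|^2\le C$. The frequencies $|\omega|\le r^{1/3}$ therefore contribute at most $Cr^{1/3}$ to the sum over $j$.

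For higher frequencies we use H\"ormander's theorem~\cite{hormander}. It states that an operator on $L^2(\R^3)$ with kernel $e^{\mathrm i\lambda\varphi(x,y)}a(x,y)$ has norm $\mathcal O(|\lambda|^{-3/2})$, if $a$ is smooth and compactly supported and the real smooth phase satisfies $\det\partial_x\partial_y\varphi\ne0$ on the support of $a$. Take $x=(s,m_1,m_2)$ with $1\le s\le2$, take $\varphi=s\tau$, and freeze the other parameters. The determinant condition is \eqref{eq:det}, and the bound is uniform in the frozen parameters. Substituting $\omega=\pm\lambda s$ gives, for $\lambda\ge1$,
\[
\int_{\M_0}\int_{\lambda\le|\omega|\le2\lambda}|I_j|^2\,d\omega\,dm\le C\lambda^{-2}.
\]
Summing over $\lambda=2^lr^{1/3}$, $l\ge0$, and over the at most $r$ indices $j$ gives at most $Cr^{1/3}$. Integrating \eqref{eq:reduce} over $\M_0$ and using \eqref{eq:fan} proves the lower bound in \eqref{eq:tail}.

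\paragraph{The upper bound.}
Formula \eqref{eq:p2o} defines $f_{ik}$ on all of $\R^3$, and $\|f_{ik}\|_{L^2(\R^3)}\le C$ by Proposition~\ref{prop:bounds}. For smooth $q$, the wave equation and two integrations by parts give
\[
|\langle f_{ik},Aq\rangle|=h^{-5/2}\Big|\int w''(t/h-k)\,(S(t)q)(\xi_i)\,dt\Big|\le Ch^{-2}\|q\|_{L^2}.
\]
So $\|\Delta(c^2f_{ik})\|_{L^2}\le Ch^{-2}$, and hence $\|f_{ik}\|_{H^2}\le Cd^2$. Piecewise linear functions on a uniform grid of $\Omega$ with at most $r$ degrees of freedom approximate each $f_{ik}$ within $Cd^2r^{-2/3}$. Squaring and summing over the $d$ rows proves the upper bound in \eqref{eq:tail}.

\paragraph{The inverse solution.}
Given $m$, the solution $q^\star=\F^*(G+\gamma I)^{-1}\mathbf d$ is a centered Gaussian with covariance $\Sigma=\gamma^{-1}\F^*(G+\gamma I)^{-1}\F$. Since $\|G\|_2\le C_0$,
\[
\Sigma\succeq\frac{\F^*\F}{\gamma(C_0+\gamma)},\qquad\operatorname{tr}\Sigma\le\frac{C_0\,d}{\gamma(C_0+\gamma)} .
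\]
By \eqref{eq:fan}, the left side of \eqref{eq:inverse-lower} is at least $(C_0d)^{-1}\sum_{j>r}\lambda_j$. The lower bound in \eqref{eq:tail} completes the proof. \qed

\end{document}
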